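# Capacity of binary perceptrons with limited wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority rule sets each weight of a binary perceptron from a single input coordinate, and it stores $n/(\pi\log n)$ random patterns. Non-local algorithms store a linear number. We determine the order of the capacity between these extremes. If each coordinate may be read by $d=o(n)$ weights, and the weights are arbitrary functions of what they read, the capacity is $\Theta(n/\log(n/d))$. Our bounds differ by a factor of at most two. The upper bound depends only on the total number of wires, so linear capacity requires $\Omega(n^2)$ of them. Majority remains optimal, constant included, up to $d=\sqrt n/(\log n)^7$, and it is beaten once $d\ge n^{1/2+\eta}$. At linear load we find all limiting margin distributions of rules with $o(n^2)$ wires: such rules can shift the Gaussian noise in the margins but cannot reduce it.

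## 1 Introduction and state of the art

Let $X$ be uniform in $\{\pm1\}^{k\times n}$. Its rows are the patterns, and its columns are denoted $x_1,\dots,x_n$. For a fixed stability $\kappa\in\mathbb R$, the task is to choose $w\in\{\pm1\}^n$ whose **margins** $h=Xw/\sqrt n$ satisfy

$$h_i\ge\kappa\quad\text{for all } i\in[k]. \tag{1}$$

Chayti (2021) calls a rule local when $w_j$ depends on $x_j$ alone. That report shows that majority maximizes the mean margin among symmetric local rules, and suggests that linear capacity calls for non-local ones. We ask how non-local a rule has to be.

### 1.1 Rules and their wiring

A **rule** consists of sets $N_j\subseteq[n]$ with $j\in N_j$, together with functions

$$w_j=f_j(x_l:l\in N_j)\in\{\pm1\}.$$

We say that weight $j$ *reads* the columns in $N_j$, and we write $R_l=\{j:l\in N_j\}$ for the readers of column $l$. The **fan-out** is $\max_l|R_l|$, the **fan-in** is $\max_j|N_j|$, and the number of **wires** is $\sum_j|N_j|$. A rule with fan-out or fan-in at most $d$ has at most $dn$ wires.

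The functions $f_j$ are unrestricted. They may differ from one another, be hard to compute, or be very sensitive to noise. The sets $N_j$ may overlap in any way, but they do not depend on $X$. The whole rule may depend on a shared random seed independent of $X$.

### 1.2 The capacity

Let $K_\kappa(n,d)$ be the largest $k$ for which some rule with fan-out at most $d$ solves (1) with probability at least $1/2$. A rule for $k$ patterns also serves for fewer, since the seed can supply the missing rows. Local rules are the case $d=1$, and $d=n$ imposes no restriction.

### 1.3 Some history

The majority rule $w_j=\operatorname{sign}(\sum_iX_{ij})$ was studied in (Venkatesh, 1991). Its threshold $n/(\pi\log n)$ was established in (Fang & Venkatesh, 1998). Kim and Roche (1998) reached $0.005n$ with several rounds of votes among the worst rows. Their algorithm was extended to other values of $\kappa$ in (Chayti, 2021) and (Abbe, Li, & Sly, 2022). Ranking the rows involves all earlier columns, so this enhanced majority rule has $\Theta(n^2)$ wires.

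Much is now known at linear load. For $\kappa=0$, the prediction of Krauth and Mézard (1989) that solutions exist up to $0.833n$ was proved, subject to numerical conditions, in (Ding & Sun, 2019) and (Huang, 2024). For Gaussian patterns, discrepancy algorithms reach $0.1n$ (Li, Schramm, & Zhou, 2025), and the online threshold lies between $0.327n$ and $0.367n$ (Jo & Lee, 2026). Algorithms with a Lipschitz approximation, and algorithms making $o(n^2)$ linear measurements, have a common threshold near $0.7624n$ (Zhang & Sun, 2026a, 2026b). Barriers for stable algorithms in the two-sided model appear in (Gamarnik, Kızıldağ, Perkins, & Xu, 2022).

All these restricted classes still have linear capacity, and a rule with few wires need not belong to any of them. We know of no earlier sublinear capacity bound for rules whose weights read overlapping sets of columns.

### 1.4 Main contributions

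For every fixed $\kappa$ and every integer sequence $1\le d=o(n)$, we prove

$$(1-o(1))\,\frac{n}{2\pi\log(n/d)}\ \le\ K_\kappa(n,d)\ \le\ (1+o(1))\,\frac{n}{\pi\log(n/d)}. \tag{2}$$

We show that fan-out $n^{1/2+o(1)}$ is the point at which majority stops being optimal. We also characterize the margin distributions attainable at linear load with $o(n^2)$ wires. The impossibility results all follow from one comparison inequality, Theorem 2.6.

## 2 Basic results

Throughout, $\kappa\in\mathbb R$ and $\eta\in(0,1)$ are fixed. Logarithms are natural, $\Phi$ is the standard normal cdf, and $C$ denotes absolute constants. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Upper bound from the number of wires

**Theorem 2.1.** *Let $1\le d=o(n)$ and $k\ge(1+\eta)\,n/(\pi\log(n/d))$. Every rule with at most $dn$ wires solves (1) with probability $o(1)$.*

Thus $n^{2-\eta}$ wires give capacity $O(n/\log n)$, and $o(n^2)$ wires give capacity $o(n)$.

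Conversely, fan-out $\epsilon n$ gives linear capacity for every fixed $\epsilon>0$. Split the columns into a bounded number of nearly equal blocks, and run the algorithm of (Abbe et al., 2022) on each with stability $\max(\kappa,0)$.

### 2.2 The majority rule

**Theorem 2.2 (Optimality of majority).** *Let $d\le\sqrt n/(\log n)^7$ and $k\ge(1+\eta)\,n/(\pi\log n)$. Every rule with fan-out at most $d$, and every rule with fan-in at most $d$, solves (1) with probability $o(1)$.*

Majority succeeds w.h.p. when $k\le(1-\eta)n/(\pi\log n)$, by Hoeffding's inequality and a union bound. Hence $K_\kappa(n,d)\sim n/(\pi\log n)$ in this whole range.

### 2.3 Majority with correctors

To do better, we let $d-1$ weights read everything. Reserving a block for corrections is the idea of (Kim & Roche, 1998). Solving a linear program and rounding by discrepancy methods is as in (Li et al., 2025).

**Algorithm 1.** ***Input*** $X,d,\kappa$

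1. Let $X'$ consist of the last $r=d-1$ columns. Set the other weights by majority, and let $h^0=n^{-1/2}\sum_{j\le n-r}w_jx_j$.
2. Find $z\in[-1,1]^r$ with $h^0+X'z/\sqrt n\ge\kappa+1$. If there is none, take $z=0$.
3. Let the last $r$ weights be a vector $w'\in\{\pm1\}^r$ minimizing $\|X'(w'-z)\|_\infty$.

***Output*** $w$

This rule has fan-out at most $d$.

**Theorem 2.3.** *Let $\sqrt n\le d=o(n)$ and $k=\lfloor(1-\eta)\,n/(2\pi\log(n/d))\rfloor$. Then Algorithm 1 solves (1) w.h.p.*

For $d\le\sqrt n$, majority already gives the lower bound in (2). So Theorems 2.1 and 2.3 prove (2). For $d=\lfloor n^\theta\rfloor$, majority is asymptotically optimal when $\theta<1/2$. When $1/2<\theta<1$, Algorithm 1 beats it by the factor $1/(2-2\theta)$.

### 2.4 Margins at linear load

Let $\mathcal P_\alpha$ be the set of laws of $B+g$, where $g$ is standard normal, $B$ is independent of $g$, and $E[B^2]\le2/(\pi\alpha)$.

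**Theorem 2.4.** *Let $k/n\to\alpha\in(0,\infty)$. For any rules with $o(n^2)$ wires, the Lévy distance from the empirical law of $h_1,\dots,h_k$ to $\mathcal P_\alpha$ tends to zero in probability. Conversely, every element of $\mathcal P_\alpha$ is the limit in probability of this empirical law for some sequence of local rules.*

**Corollary 2.5.** *If in addition $\kappa\le2$, then every rule with $o(n^2)$ wires violates w.h.p. a fraction at least*

$$\Phi\big(\kappa-\sqrt{2/(\pi\alpha)}\big)-o(1)$$

*of the constraints. Majority attains this value.*

### 2.5 Basic ideas of the proofs

Fix a deterministic rule with at most $dn$ wires, and put $Y_j=w_jx_j$. For $0<\delta\le1/2$, set

$$\Delta=d/\delta,\qquad J=\{l:|R_l|>\Delta\},\qquad L=[n]\setminus J,\qquad m=|L|.$$

The heavily read columns are few: $|J|\le\delta n$. Write $x_J=(x_l)_{l\in J}$ and $\nu_j=E[Y_j\mid x_J]$. Define the **shift**

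$$b=b'+b'',\qquad b'=\frac1{\sqrt n}\sum_{j\in L}\nu_j,\qquad b''=\frac1{\sqrt n}\sum_{j\in J}Y_j .$$

When the fan-out is at most $d$, the set $J$ is empty and $b=E[h]$.

Let $Z_1,\dots,Z_k$ be independent of each other and of $X$, each distributed as a sum of $m$ fair signs divided by $\sqrt n$. We compare $h$ with $b+Z$.

Call $\psi:\mathbb R\to(0,1]$ **$\lambda$-regular** if it extends holomorphically to the strip $|\operatorname{Im}z|<1/\lambda$ and

$$|\psi(x+\zeta)-\psi(x)|\le\psi(x)/2\qquad(x\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|<1/\lambda).$$

This class is closed under translation and averaging. It contains the logistic function $1/(1+e^{\theta(x-x_0)})$ whenever $\lambda\ge4|\theta|$, because $|\psi(x)/\psi(x+\zeta)-1|\le|e^{\theta\zeta}-1|<1/3$.

For $A\ge2$ and a set of rows $G$ determined by $x_J$, let

$$\mathrm{Err}(G)=\left|E\prod_{i\in G}\Big(1-\frac{\psi(h_i)}A\Big)-E\prod_{i\in G}\Big(1-\frac{\psi(b_i+Z_i)}A\Big)\right| .$$

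**Theorem 2.6 (Comparison).** *There is an absolute constant $C_0$ such that the following holds for every $\lambda$-regular $\psi$ with $1\le\lambda\le\sqrt n/C_0$.*

*(a) We have*

$$\mathrm{Err}([k])\le C\lambda^2\sqrt{\frac\Delta A\,\log\Big(2+\frac k\Delta\Big)}.$$

*(b) Suppose also that $k\le n$, that $\lambda\Delta\le\sqrt n/C_0$, and that $|N_j|\le\Delta$ for all $j\in J$. Then there is a set $G$, determined by $x_J$, with $|G|\ge(1-2/\log n)k$ and*

$$\mathrm{Err}(G)\le C\lambda^2\left(\frac1{\sqrt A}+(\log n)^3\Big(\frac\Delta{\sqrt k}+\frac{\sqrt n}k\Big)\right).$$

Informally, (a) says that if we keep one row in $A$, with $A$ somewhat larger than $d$, the remaining margins look like a shift plus independent noise. A rule therefore cannot remove many more than $d$ of the violations that such noise would cause.

The proof replaces the vectors $Y_j$ by independent signs, one at a time. The difficulty is feedback: earlier weights may already have read $x_j$. We delete their terms from the partial sum. Bounding the resulting error by absolute values loses too much. However, the rule outputs only $n$ bits, so on average the conditional law of $Y_j$ falls short of full entropy by a bounded amount. This controls the error and gives (a).

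For (b), we expand the feedback in the weights that read $x_j$. Each coefficient depends on few weights, and so the coefficients cannot all favor the rare bad rows.

The tools come from several places. The replacement scheme is Lindeberg's; see (Chatterjee, 2006) for dependent variables. Deleting a dependency neighborhood comes from Stein's method (Chen & Shao, 2004). Bounding selection bias by information is as in (Russo & Zou, 2016). The use of Finner's inequality follows (Gavinsky, Lovett, Saks, & Srinivasan, 2015). The one-column budget $2/(\pi\alpha)$ also governs online algorithms (Fiedler, Jackson, Lacker, & Niles-Weed, 2026; Jo & Lee, 2026).

### 2.6 Extension: two-sided constraints

A shift cannot help with constraints of the form $|h_i|\le\kappa$, where $\kappa>0$. For these we obtain the capacity up to a logarithmic factor.

**Theorem 2.7.** *If $k\le n$ and $k/d\to\infty$, then every rule with at most $dn$ wires satisfies $\|h\|_\infty\ge(1-\eta)\sqrt{2\log(k/d)}$ w.h.p. If $d\le n$ and $k\log(2k)=o(d)$, then some rule with fan-out at most $d$ satisfies $E\|h\|_\infty\to0$.*

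## 3 Conclusion

The logarithmic loss of the majority rule persists far beyond local rules. Fan-out up to nearly $\sqrt n$ does not improve its constant, $n^{2-\eta}$ wires do not improve its order, and linear capacity requires a positive fraction of all possible wires. The quadratic wiring of the enhanced majority rule is therefore necessary.

Three questions are not settled here. The first is the constant in (2) for $d\ge\sqrt n$, where we expect the lower bound to be correct. The second is the order of the capacity under a fan-in bound $d=n^{1-o(1)}$, where Theorem 2.1 applies but Algorithm 1 does not. The third is what happens when each weight may choose its columns adaptively.

## A Proof of the comparison theorem

Write $x_{-j}$ for all columns except $x_j$, and let $\xi$ be uniform in $\{\pm1\}^k$. For $j\in L$ put $\mu_j=E[Y_j\mid x_{-j}]$. Then $\mu_j$ depends only on columns in $N_j$, and $E[\mu_j\mid x_J]=\nu_j$.

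### A.1 Basic lemmas

**Lemma A.1 (One column).** *Let $|f(X)|\le1$ and $u=E[f(X)x_j\mid x_{-j}]$. Then $\langle c,u\rangle\le E|\langle c,\xi\rangle|$ for every $c\in\mathbb R^k$, and $\|u\|_2\le1$. The same bounds hold for $\nu_j$, $j\in L$.*

*Proof.* Use $f(X)\langle c,x_j\rangle\le|\langle c,x_j\rangle|$ and $E|\langle c,\xi\rangle|\le\|c\|_2$. For $\nu_j$, average the bound for $\mu_j$. ∎

**Lemma A.2 (Few columns).** *Let $X_T$ consist of a fixed set of at most $D$ columns, and let $u\ge0$. Then*

$$E\max_{\sigma\in\{\pm1\}^T}\sum_i\big(|(X_T\sigma)_i|-u\sqrt D\big)_+^2\le4D\big(D+2ke^{-u^2/2}\big).$$

*Proof.* For fixed $\sigma$, the variables $g_i=(X_T\sigma)_i/\sqrt D$ are independent and satisfy $\Pr(|g_i|>x)\le2e^{-x^2/2}$. Integrating this tail gives

$$E\,e^{(|g_i|-u)_+^2/4}\le1+e^{-u^2/2}\int_0^\infty xe^{-x^2/4}\,dx=1+2e^{-u^2/2}.$$

Multiply over $i$, sum over the at most $2^D$ choices of $\sigma$, and apply Jensen's inequality. ∎

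These two lemmas give

$$\langle c,b'\rangle\le\sqrt n\,E|\langle c,\xi\rangle|\ \text{ for all }c,\qquad\|b'\|_2^2\le n, \tag{3}$$

$$E\|b''\|_2^2\le4\delta(\delta n+2k),\qquad E\|h\|_2^2\le4(n+2k). \tag{4}$$

**Lemma A.3 (Entropy).** *Fix an ordering $j_0,\dots,j_{m-1}$ of $L$, and let $S_t=\{j_0,\dots,j_{t-1}\}$. Let $\mathcal F_t$ be generated by the pairs $(x_l,w_l)$ with $l\in J\cup S_t$. Let $I_t$ be the relative entropy of the law of $Y_{j_t}$ given $\mathcal F_t$ with respect to the uniform law. Then $\sum_tE[I_t]\le n\log2$, and every $\mathcal F_t$-measurable vector $c$ satisfies*

$$E[\langle c,Y_{j_t}\rangle^2\mid\mathcal F_t]\le4(1+I_t)\|c\|_2^2 .$$

*Proof.* The pairs $(x_j,w_j)$ and $(Y_j,w_j)$ determine each other. The chain rule for Shannon entropy therefore gives

$$kn\log2=H(X)\le|J|(k+1)\log2+\sum_t\big(H(Y_{j_t}\mid\mathcal F_t)+\log2\big).$$

Since $E[I_t]=k\log2-H(Y_{j_t}\mid\mathcal F_t)$, the first claim follows.

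For the second, apply the entropy inequality $E[F(Y_{j_t})\mid\mathcal F_t]\le I_t+\log E_\xi e^{F(\xi)}$ to $F(y)=\langle c,y\rangle^2/(4\|c\|_2^2)$. This function satisfies $E_\xi e^{F(\xi)}\le\sqrt2$. ∎

**Lemma A.4 (Sums with limited overlap).** *Consider $N$ sums of the form $\Sigma=\sum_\beta\omega_\beta g_\beta$, where $\omega_\beta\ge0$ and the $g_\beta\in[-2,2]$ are functions of independent variables. Suppose that, in each sum, the terms depending on any one variable have total weight at most $\Omega$. Then*

$$E\max\Sigma\le2\Omega\log N+\max\sum_\beta\omega_\beta\Big(Eg_\beta+\tfrac12Eg_\beta^2\Big),$$

*where both maxima run over the $N$ sums.*

*Proof.* Finner's inequality (Finner, 1992) concerns nonnegative functions $F_\beta$ of independent variables and exponents $c_\beta\ge0$. It states that $E\prod F_\beta^{c_\beta}\le\prod(EF_\beta)^{c_\beta}$, provided the exponents of the functions depending on any one variable sum to at most one.

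Take $F_\beta=e^{g_\beta/2}$ and $c_\beta=\omega_\beta/\Omega$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$2\Omega\log Ee^{\Sigma/(2\Omega)}\le\sum_\beta\omega_\beta\big(Eg_\beta+\tfrac12Eg_\beta^2\big).$$

Add the $N$ exponential moments and apply Jensen's inequality. ∎

### A.2 One replacement step

With $\epsilon_1,\epsilon_2,\dots$ independent fair signs, define for $0\le t\le m$

$$\phi_t(x)=\frac1A\,E\,\psi\Big(x+\frac{\epsilon_1+\dots+\epsilon_{m-t}}{\sqrt n}\Big),\qquad U_t(z)=\prod_{i\in G}(1-\phi_t(z_i)).$$

Each $\phi_t$ is $\lambda$-regular, and $\mathrm{Err}(G)=|EU_m(h)-EU_0(b)|$. For $t<m$ put

$$\chi_t(x)=\frac{\sqrt n}2\Big(\phi_{t+1}\big(x-\tfrac1{\sqrt n}\big)-\phi_{t+1}\big(x+\tfrac1{\sqrt n}\big)\Big),\qquad a_t(z)_i=\chi_t(z_i)\prod_{l\in G\setminus\{i\}}(1-\phi_t(z_l))$$

for $i\in G$, and $a_t(z)_i=0$ otherwise.

Given $t$ and $z\in\mathbb R^k$, write $p_i=\phi_t(z_i)\mathbb I(i\in G)$ and $P=\sum_ip_i$. Then

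$$p_i\le1/A\le1/2,\qquad\|p\|_2^2\le P/A,\qquad U_t(z)\le e^{-P}.$$

**Lemma A.5.** *If $C_0$ is large enough, the following hold for all $t<m$ and $z\in\mathbb R^k$.*

*(i) For $\zeta\in\mathbb C^k$ with $\|\zeta\|_\infty\le1/(2\lambda)$, we have $|a_t(z+\zeta)_i|\le C\lambda p_ie^{-P/2}$. In particular, $\|a_t(z)\|_1\le C\lambda$ and $\|a_t(z)\|_2\le C\lambda/\sqrt A$.*

*(ii) For $s\in\mathbb R^k$,*

$$\|a_t(z+s)-a_t(z)\|_2\le C\lambda^2\min\big(\|s\|_\infty/\sqrt A,\ \|s\|_2/A\big).$$

*(iii) There is a vector $c_t(z)$ with $\|c_t(z)\|_2\le C\lambda/\sqrt A$ such that, for all $y\in\{\pm1\}^k$ and $\|\nu\|_2\le1$,*

$$\left|U_{t+1}\Big(z+\frac{y-\nu}{\sqrt n}\Big)-U_t(z)-\frac{\langle a_t(z),y-\nu\rangle}{\sqrt n}\right|\le\frac Cn\Big(\frac{\lambda^2}{\sqrt A}+\langle c_t(z),y\rangle^2\Big).$$

*Proof.* The value $\phi_t(x)$ is the average of $\phi_{t+1}(x\pm1/\sqrt n)$. Regularity then gives $|\phi_{t+1}(x+\zeta)|\le3\phi_t(x)$ for $|\zeta|<1/\lambda$. By Cauchy's estimates, for $|\zeta|\le3/(4\lambda)$,

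$$|\phi_{t+1}'(x+\zeta)|\le C\lambda\phi_t(x),\qquad|\phi_{t+1}''(x+\zeta)|\le C\lambda^2\phi_t(x). \tag{5}$$

(i) By (5), $|\chi_t(z_i+\zeta_i)|\le C\lambda p_i$ for $i\in G$. By regularity, $|1-\phi_t(z_l+\zeta_l)|\le1-p_l/2$ for $l\in G$. Multiply these bounds.

(ii) By (5), $|\phi_t'|\le C\lambda\phi_t$ and $|\chi_t'|\le C\lambda^2\phi_t$. So the derivative of $a_t(z)_i$ in direction $s$ is at most

$$C\lambda^2e^{-P}p_i\Big(|s_i|+\sum_lp_l|s_l|\Big)$$

in absolute value. The Euclidean norm of this vector is at most

$$C\lambda^2e^{-P}(1+P)\min\big(\sqrt{P/A}\,\|s\|_\infty,\ \|s\|_2/A\big).$$

Take the supremum over $P$ and integrate along the segment from $z$ to $z+s$.

(iii) Let $v=y-\nu$, so that $|v_i|\le2$ and $|v_i^2-1|\le3|\nu_i|$. For $i\in G$, the function $u\mapsto1-\phi_{t+1}(z_i+u/\sqrt n)$ agrees with $1-p_i+\chi_t(z_i)u/\sqrt n$ at $u=\pm1$. The error formula for linear interpolation and (5) give

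$$U_{t+1}(z+v/\sqrt n)=U_t(z)\prod_i(1+e_i),\qquad e_i=\frac{\gamma_iv_i}{\sqrt n}+r_i,$$

where

$$\gamma=a_t(z)/U_t(z),\qquad|\gamma_i|\le C\lambda p_i,\qquad|r_i|\le C\lambda^2p_i|\nu_i|/n.$$

In particular, $|e_i|\le C\lambda p_i/\sqrt n\le p_i/2$.

Put $E_1=\sum e_i$, $E_2=\sum e_i^2$ and $\sigma=\sum\log(1+e_i)$. Then $|\sigma-E_1|\le E_2$ and $\sigma\le P/2$, so

$$|e^\sigma-1-E_1|\le e^{P/2}(E_1^2+E_2+E_2^2).$$

We also have

$$E_2\le\frac{C\lambda^2P}{nA},\qquad\sum_i|r_i|\le\frac{C\lambda^2}n\sqrt{\frac PA},\qquad\langle\gamma,\nu\rangle^2\le\|\gamma\|_2^2\le\frac{C\lambda^2P}A .$$

Since $\lambda^2\le n$, these combine to give

$$\Big|e^\sigma-1-\frac{\langle\gamma,v\rangle}{\sqrt n}\Big|\le\frac Cne^{P/2}\Big(\frac{\lambda^2(1+P^2)}{\sqrt A}+\langle\gamma,y\rangle^2\Big).$$

Multiply by $U_t(z)\le e^{-P}$ and take $c_t(z)=e^{-P/4}\gamma$. ∎

### A.3 Summing the steps

We first divide $L$ into layers by the usual peeling argument for sparse graphs. If $W\subseteq L$ is the set not yet assigned, the next layer consists of those $l\in W$ with $|N_l\cap W|\le2\Delta$. Since

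$$\sum_{l\in W}|N_l\cap W|=\sum_{j\in W}|R_j\cap W|\le\Delta|W|,$$

each layer removes at least half of what remains.

Order $L$ layer by layer, uniformly at random within each layer and independently of $X$. Given $S_t$, the index $j_t$ is uniform in the unused part $O_t$ of the current layer. The sizes $|O_t|$ are deterministic, and the geometric decay gives

$$\sum_t|O_t|^{-1/2}\le C\sqrt n,\qquad\sum_t|O_t|^{-1}\le C(\log n)^2. \tag{6}$$

Let

$$z_t=b+\frac1{\sqrt n}\sum_{l\in S_t}(Y_l-\nu_l).$$

Then $z_0=b$ and $z_m=h$. For each fixed order, $z_t$ and $G$ are $\mathcal F_t$-measurable.

Apply Lemma A.5(iii) with $z=z_t$, $y=Y_{j_t}$ and $\nu=\nu_{j_t}$. By Lemma A.3, the expected remainders sum to at most $C\lambda^2/\sqrt A$. Therefore

$$\mathrm{Err}(G)\le\frac{C\lambda^2}{\sqrt A}+\frac1{\sqrt n}\sum_t|\mathsf F_t|+\frac1{\sqrt n}\sum_t|\mathsf D_t|, \tag{7}$$

where the feedback and drift terms are

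$$\mathsf F_t=E\langle a_t(z_t),Y_{j_t}-\mu_{j_t}\rangle,\qquad\mathsf D_t=\frac1{|O_t|}\,E\Big\langle a_t(z_t),\sum_{j\in O_t}(\mu_j-\nu_j)\Big\rangle .$$

When $S_t$ and $j=j_t$ are fixed, we write

$$T=R_j\cap(J\cup S_t),\qquad s=\frac1{\sqrt n}\sum_{l\in T}Y_l .$$

Here $|T|\le\Delta$ and $j\notin T$. The vector $z_t-s$ is $\mathcal F_t$-measurable. It is also a function of $x_{-j}$, because every term that reads $x_j$ has been removed.

### A.4 Proof of part (a)

We may assume $\Delta\le A$, since $\mathrm{Err}\le1$. Put $\ell=\log(2+k/\Delta)$.

**Feedback.** Fix the order. Lemma A.2, with $D=\Delta$ and $u^2=2\ell$, gives a decomposition $s=s'+s''$ with

$$\|s'\|_\infty^2\le2\ell\Delta/n,\qquad E\|s''\|_2^2\le12\Delta^2/n.$$

Let $c=a_t(z_t)-a_t(z_t-s)$. Apply the first bound of Lemma A.5(ii) to $s'$ and the second to $s''$. This gives

$$E\|c\|_2^2\le C\lambda^4\frac{\ell\Delta}{nA}.$$

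Since $a_t(z_t-s)$ is a function of $x_{-j}$, we have $E\langle a_t(z_t-s),Y_j-\mu_j\rangle=0$. Since $c$ is $\mathcal F_t$-measurable, Lemmas A.1 and A.3 give

$$|E\langle a_t(z_t),Y_j-\mu_j\rangle|=|E\langle c,Y_j-\mu_j\rangle|\le3\,(E\|c\|_2^2)^{1/2}(1+EI_t)^{1/2}.$$

Moreover $\sum_t(1+EI_t)^{1/2}\le2n$. Summing over $t$ and averaging over the order, the first sum in (7) contributes at most $C\lambda^2\sqrt{\ell\Delta/A}$.

**Drift.** Fix $S_t$ and $x_J$. The vectors $\mu_j-\nu_j$ are then centered. Reveal the columns of $L$ one at a time. Each column changes the conditional expectation of at most $\Delta$ of these vectors. Orthogonality of martingale increments and Cauchy–Schwarz give

$$E\Big\|\sum_{j\in O_t}(\mu_j-\nu_j)\Big\|_2^2\le\Delta\sum_{j\in O_t}E\|\mu_j-\nu_j\|_2^2\le\Delta|O_t|.$$

By Lemma A.5(i), $|\mathsf D_t|\le C\lambda\sqrt{\Delta/(A|O_t|)}$. By (6), the second sum in (7) contributes at most $C\lambda\sqrt{\Delta/A}$. ∎

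### A.5 Proof of part (b)

**The good rows.** For $j\in L$, let $T_j$ consist of those $l\in R_j\setminus\{j\}$ that lie in $J$, in the layer of $j$, or in an earlier layer. Then $|T_j|\le\Delta$. Each $l$ belongs to at most $2\Delta$ of the sets $T_j$: this follows from the layering when $l\in L$, and from the hypothesis when $l\in J$.

For nonempty $Q\subseteq T_j$, put

$$w_Q=\prod_{l\in Q}w_l,\qquad\tau_{j,Q}=E[w_Q(Y_j-\mu_j)\mid x_{-j}].$$

By Lemma A.1, $\|\tau_{j,Q}\|_2\le2$. This vector depends only on the columns read by the weights in $Q\cup\{j\}$. Define

$$\omega_q=\Big(\frac{4\lambda q}{\sqrt n}\Big)^q,\qquad\rho=\frac{4e\lambda\Delta}{\sqrt n}\le\frac12,\qquad\Gamma_i=\sum_{j\in L}\ \sum_{\emptyset\ne Q\subseteq T_j}\omega_{|Q|}\,|(\tau_{j,Q})_i| .$$

The set $T_j$ has at most $(e\Delta/q)^q$ subsets of size $q$. At most $(q/\Delta)(e\Delta/q)^q$ of them contain a given $l$. Hence

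$$\sum_{\emptyset\ne Q\subseteq T_j}\omega_{|Q|}\le2\rho,\qquad\sum_{Q\subseteq T_j,\ Q\ni l}\omega_{|Q|}\le\frac{4\rho}\Delta .$$

So the pairs $(j,Q)$ with $l\in Q\cup\{j\}$ have total weight at most $10\rho$. Consequently each column of $L$ affects terms of $\Gamma_i$ of total weight at most $10\rho\Delta$.

We also have

$$\sum_i\Gamma_i\le4\rho n\sqrt k,\qquad\sum_{j\in L}E\big[\|\mu_j-\nu_j\|_2^2\mid x_J\big]\le n.$$

Let $G$ be the set of rows $i$ satisfying

$$E[\Gamma_i\mid x_J]\le\frac{4\rho n\log n}{\sqrt k}\qquad\text{and}\qquad\sum_{j\in L}E[(\mu_j-\nu_j)_i^2\mid x_J]\le\frac{n\log n}k .$$

Each condition excludes at most $k/\log n$ rows.

Apply Lemma A.4 conditionally on $x_J$, and use $\Delta\le\sqrt n\le n/\sqrt k$. We obtain

$$E\max_{i\in G}\Gamma_i\le\frac{C\rho n\log n}{\sqrt k}, \tag{8}$$

and, for every fixed $O\subseteq L$,

$$E\max_{i\in G}\Big|\sum_{j\in O}(\mu_j-\nu_j)_i\Big|\le C\Big(\Delta+\frac nk\Big)\log n. \tag{9}$$

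**Drift.** Combine (9), (6) and $\|a_t\|_1\le C\lambda$. The second sum in (7) contributes at most

$$C\lambda(\log n)^3\Big(\frac\Delta{\sqrt n}+\frac{\sqrt n}k\Big).$$

**Feedback.** Fix $S_t$ and $j=j_t$, so that $T\subseteq T_j$. The function

$$F(\sigma)=a_t\Big(z_t-s+\frac1{\sqrt n}\sum_{l\in T}\sigma_lx_l\Big)$$

is determined by $x_{-j}$. It equals $a_t(z_t)$ at $\sigma=(w_l)_{l\in T}$. Expand it on $\{\pm1\}^T$ as $\sum_Q\hat F(Q)\prod_{l\in Q}\sigma_l$. Conditioning on $x_{-j}$ removes the constant term and gives

$$E\langle a_t(z_t),Y_j-\mu_j\rangle=\sum_{\emptyset\ne Q\subseteq T}E\langle\hat F(Q),\tau_{j,Q}\rangle. \tag{10}$$

By the fundamental theorem of calculus, $\hat F(Q)$ is an average of the mixed derivative $\big(\prod_{l\in Q}\partial_l\big)F$ over points of $[-1,1]^T$. At such a point, the argument of $a_t$ is within $2\Delta/\sqrt n\le1/(4\lambda)$ of $z_t$ in each coordinate. Moving each variable in $Q$ by a complex number of modulus at most $\sqrt n/(4\lambda|Q|)$ adds at most $1/(4\lambda)$.

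Cauchy's estimate on this polydisc and Lemma A.5(i) now give

$$|\hat F(Q)_i|\le C\lambda\,p_ie^{-P/2}\,\omega_{|Q|},$$

with $p$ and $P$ evaluated at $z_t$.

The numbers $p_ie^{-P/2}$ vanish outside $G$, sum to at most one, and do not depend on $j$. Averaging (10) over $j\in O_t$ therefore yields

$$|\mathsf F_t|\le\frac{C\lambda}{|O_t|}\,E\max_{i\in G}\Gamma_i .$$

By (6) and (8), the first sum in (7) contributes at most $C\lambda^2\Delta(\log n)^3/\sqrt k$. ∎

## B Proofs of the results on capacity and margins

The bounds of Theorem 2.6 are uniform over deterministic rules. In the impossibility proofs we may therefore fix the seed.

We always choose $\delta\to0$, so $m/n\to1$. The moderate deviation estimate for the binomial law then gives

$$\log\Pr(Z_1\le-t)=-(1+o(1))\,t^2/2\qquad\text{when }t\to\infty\text{ and }t=O(\sqrt{\log n}). \tag{11}$$

### B.1 Proof of Theorems 2.1 and 2.2

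Let $\Lambda=\log(n/d)$ for Theorem 2.1, and $\Lambda=\log n$ for Theorem 2.2. By the monotonicity noted in Section 1.2, we may take $k=\lceil(1+\eta)n/(\pi\Lambda)\rceil$. Set

$$\delta=1/\Lambda,\qquad M=\sqrt{2n/(\pi k)}.$$

Then $M\to\infty$ and $M^2/2\le\Lambda/(1+\eta)$. Choose constants $\gamma,\zeta>0$ with $(1+\gamma)^2/(1+\eta)=1-3\zeta$.

**Many rows have a small shift.** By (3), the average of the $b_i'$ is at most $(1+o(1))M$, and their mean square is at most $\pi M^2/2$. By (4), $E\|b''\|_2^2/k\to0$. So w.h.p.

$$\frac1k\sum_ib_i\le(1+o(1))M,\qquad\frac1k\sum_ib_i^2\le2M^2.$$

Let $f$ be the fraction of rows with $b_i\le(1+\gamma)M$. Cauchy–Schwarz on those rows gives

$$(1-f)(1+\gamma)-\sqrt{2f}\le1+o(1).$$

Hence $f\ge2f_0$ w.h.p., for a constant $f_0>0$ depending only on $\gamma$.

**The test function.** Take

$$\psi(x)=\frac1{1+e^{\Lambda(x-\kappa+1)}},\qquad\lambda=4\Lambda,\qquad A=ke^{-(1-\zeta)\Lambda}.$$

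Let $G=[k]$ for Theorem 2.1. For Theorem 2.2, let $G$ be the set from Theorem 2.6(b). Its hypotheses hold because $\lambda\Delta=4d(\log n)^2=o(\sqrt n)$, and either $J$ is empty or every $|N_j|$ is at most $d$.

In both cases, w.h.p. at least $f_0k$ rows of $G$ satisfy $b_i\le(1+\gamma)M$. Since $\psi\ge1/2$ on $(-\infty,\kappa-1]$, (11) shows that each such row has $E_Z\psi(b_i+Z_i)\ge e^{-(1-2\zeta)\Lambda}$ for large $n$. Therefore

$$E\prod_{i\in G}\Big(1-\frac{\psi(b_i+Z_i)}A\Big)\le\exp(-f_0e^{\zeta\Lambda})+o(1)=o(1).$$

On the other hand, (1) implies $\psi(h_i)\le e^{-\Lambda}$ for all $i$, and then

$$\prod_{i\in G}\Big(1-\frac{\psi(h_i)}A\Big)\ge1-\frac{ke^{-\Lambda}}A=1-e^{-\zeta\Lambda}.$$

So the success probability is at most $2\,\mathrm{Err}(G)+o(1)$.

**The error.** For Theorem 2.1, we have $A\ge de^{\zeta\Lambda}/(\pi\Lambda)$, $\Delta=d\Lambda$ and $\log(2+k/\Delta)\le2\Lambda$. Part (a) gives

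$$\mathrm{Err}(G)\le C\Lambda^{7/2}e^{-\zeta\Lambda/2}\to0.$$

For Theorem 2.2, we have $A\ge n^\zeta/(\pi\log n)$. Part (b) gives

$$\mathrm{Err}(G)\le\frac{Cd(\log n)^{13/2}}{\sqrt n}+o(1)\to0.\qquad∎$$

### B.2 Proof of Theorem 2.3

We use two classical results.

- **Spencer (1985).** A matrix with entries in $[-1,1]$, at most $n$ rows and $r\le n$ columns has a signing $\sigma$ of its columns whose signed sum has sup norm at most $C\sqrt{r\log(2n/r)}$. With $k$ rows and any number of columns, the bound $C\sqrt k$ holds.
- **Lovász, Spencer, and Vesztergombi (1986).** If every set of columns of $X'$ has a signed sum of sup norm at most $D$, then every $z\in[-1,1]^r$ has a rounding $w'\in\{\pm1\}^r$ with $\|X'(w'-z)\|_\infty\le2D$.

Put $\epsilon=r/n$, which tends to zero. By these results, step 3 changes each margin by at most $C\sqrt{\epsilon\log(2/\epsilon)}=o(1)$. It remains to show that step 2 is feasible w.h.p.

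**The deficit is small.** Each $h_i^0$ is a normalized sum of independent signs, and

$$Eh_i^0=\frac{n-r}{\sqrt n}\cdot\frac{E|\xi_1+\dots+\xi_k|}k=(1+o(1))\sqrt{\frac{2n}{\pi k}} .$$

So $t=Eh_i^0-\kappa-2$ is positive and satisfies $t^2/2\ge(2+\eta)\log(1/\epsilon)$ for large $n$.

Let $u_i=(\kappa+2-h_i^0)_+$. Hoeffding's inequality gives

$$Eu_i^2\le\int_0^\infty2xe^{-(t+x)^2/2}\,dx\le2\epsilon^{2+\eta}.$$

Since $k\le n$, Markov's inequality shows that w.h.p.

$$\|u\|_2\le\epsilon\sqrt n/2. \tag{12}$$

**The correctors can push in all nearly sparse directions.** Let

$$\mathcal C=\{c\in\mathbb R^k:\|c\|_2=1,\ \|c\|_1\le\epsilon\sqrt n\}.$$

We claim that w.h.p.

$$\|X'^\top c\|_1\ge r/2\quad\text{for all }c\in\mathcal C. \tag{13}$$

For a unit vector $c$, we have $E\langle c,\xi\rangle^4\le3$. Hölder's inequality then gives $E\|X'^\top c\|_1\ge r/\sqrt3$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

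$$E\sup_{c\in\mathcal C}\big|\|X'^\top c\|_1-E\|X'^\top c\|_1\big|\le4\sqrt r\,E\sup_{c\in\mathcal C}|\langle g,c\rangle|, \tag{14}$$

where each $g_i$ is a sum of $r$ fair signs divided by $\sqrt r$.

Split the coordinates of $g$ at the level $\epsilon^{-1/4}$ and use $Eg_i^8\le105$. This yields

$$E\sup_{c\in\mathcal C}|\langle g,c\rangle|\le\epsilon^{3/4}\sqrt n+\sqrt{105\,k\,\epsilon^{3/2}}\le C\epsilon^{3/4}\sqrt n.$$

The right side of (14) is thus at most $C\epsilon^{1/4}r=o(r)$. Markov's inequality proves (13).

**Feasibility.** Suppose that (12) and (13) hold but step 2 has no solution. By separation of convex sets, there is a unit vector $c\ge0$ with

$$\frac{\|X'^\top c\|_1}{\sqrt n}<\sum_ic_i(\kappa+1-h_i^0)\le\langle c,u\rangle-\|c\|_1\le\frac{\epsilon\sqrt n}2-\|c\|_1 .$$

This forces $c\in\mathcal C$. But then (13) makes the left side at least $\epsilon\sqrt n/2$, a contradiction. ∎

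### B.3 Proof of Theorem 2.4 and Corollary 2.5

**Necessity.** Let the rule have at most $dn$ wires, with $d=o(n)$. Take $\delta=\sqrt{d/n}$, so that $\Delta=o(k)$. Let $\mathcal L_n$ be the empirical law of $h$. Let $\mathcal L_n'$ be the empirical law of $b$ convolved with the law of $Z_1$.

Any finite positive combination of logistic functions has the form $\beta\psi$, with $\beta>0$ and $\psi$ regular for a fixed $\lambda$. Apply Theorem 2.6(a) with $A=k/\beta$. It gives

$$E\exp\Big(-\beta\int\psi\,d\mathcal L_n\Big)-E\exp\Big(-\beta\int\psi\,d\mathcal L_n'\Big)\to0. \tag{15}$$

By (3) and (4), both sequences of random measures are tight. Countably many logistic functions determine a probability measure, and (15) compares the joint Laplace transforms of their integrals. Hence $\mathcal L_n$ and $\mathcal L_n'$ have the same limit in law along any subsequence on which both converge.

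Now $Z_1$ converges to a standard normal, and $E\|b''\|_2^2/k\to0$. It remains to bound the second moment of a limit of the empirical law of $b'$.

Let $c$ be $b'$ with its coordinates clipped to $[-D,D]$, for a fixed $D$. The Wasserstein form of the Berry–Esseen theorem gives $E|\langle c,\xi\rangle|\le\sqrt{2/\pi}\,\|c\|_2+C\|c\|_\infty$. So (3) implies

$$\|c\|_2^2\le\langle c,b'\rangle\le\sqrt n\big(\sqrt{2/\pi}\,\|c\|_2+CD\big).$$

Thus $\|c\|_2^2/k\le2/(\pi\alpha)+o(1)$. Letting $n\to\infty$ and then $D\to\infty$ shows that every limit of $\mathcal L_n$ lies in $\mathcal P_\alpha$ almost surely.

**Sufficiency.** By approximation and a diagonal argument, we may assume that $B$ is bounded and that $\sigma^2=2/(\pi\alpha)-EB^2$ is positive. Choose bounded numbers $c_1,\dots,c_k$ whose empirical law tends to that of $B$. Set

$$w_j=\operatorname{sign}\big(\langle c,x_j\rangle/\sqrt k+\sigma g_j\big),$$

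where the seed consists of independent standard normals $g_j$. This rule is local.

Put $\Psi(x)=2\Phi(x/\sigma)-1$. Taylor's formula gives

$$E[w_jX_{ij}]=\frac{c_i}{\sqrt k}\,E\,\Psi'\Big(\frac{\langle c,\xi\rangle}{\sqrt k}\Big)+O(1/k).$$

By the central limit theorem, the expectation on the right tends to $\sqrt{2/(\pi(EB^2+\sigma^2))}=\sqrt\alpha$. Hence $Eh_i=c_i+o(1)$, uniformly in $i$.

Here $J$ is empty. As functions of the seed, the $\nu_j$ are independent and have norm at most one, so $E\|b-Eh\|_2^2\le1$. Therefore $\mathcal L_n'$ converges in probability to the law of $B+g$. By (15), averaged over the seed, so does $\mathcal L_n$. ∎

**Proof of the corollary.** Every law in $\mathcal P_\alpha$ has density at most $1/\sqrt{2\pi}$. So it suffices to minimize $E\Phi(\kappa-B)$.

The function $v\mapsto\Phi(\kappa-\sqrt v)$ has derivative $-\Phi'(\kappa-x)/(2x)$, where $x=\sqrt v$. The logarithmic derivative of $\Phi'(\kappa-x)/x$ is $\kappa-x-1/x$, which is nonpositive when $\kappa\le2$. The function is therefore convex and decreasing. Jensen's inequality gives

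$$E\Phi(\kappa-B)\ge E\Phi(\kappa-|B|)\ge\Phi\big(\kappa-\sqrt{2/(\pi\alpha)}\big).$$

For majority, all the $b_i$ are equal and tend to $\sqrt{2/(\pi\alpha)}$. So (15) shows that majority attains the bound. ∎

### B.4 Proof of Theorem 2.7

**Lower bound on the margins.** Put $\Lambda=\log(k/d)$ and $t=(1-\eta)\sqrt{2\Lambda}$, and define $\zeta$ by $(1-\eta)^2=1-3\zeta$. Take

$$\psi(x)=\frac12\left(\frac1{1+e^{\Lambda(t+1+x)}}+\frac1{1+e^{\Lambda(t+1-x)}}\right),\qquad\lambda=4\Lambda,\qquad\delta=\frac1\Lambda,\qquad A=de^{\zeta\Lambda}.$$

Whatever the value of $b_i$, symmetry gives $\Pr_Z(|b_i+Z_i|\ge t+1)\ge\Pr(Z_1\le-t-1)$. Also $\psi\ge1/4$ when $|x|\ge t+1$. By (11), every row has $E_Z\psi(b_i+Z_i)\ge e^{-(1-2\zeta)\Lambda}$ for large $n$. So the product built from $b+Z$ has expectation at most $\exp(-e^{\zeta\Lambda})$.

If $\|h\|_\infty\le t$, the product built from $h$ is at least $1-e^{-\zeta\Lambda}$. Theorem 2.6(a) gives $\mathrm{Err}([k])\le C\Lambda^3e^{-\zeta\Lambda/2}\to0$. Hence $\Pr(\|h\|_\infty\le t)\to0$.

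**Construction.** Split the columns into at most $2n/d$ blocks of size at most $d$. In each block, take a signing with sup norm at most $C\sqrt k$, as provided by Spencer's theorem, and multiply it by an independent fair sign. This rule has fan-out at most $d$.

Given $X$, each $h_i$ is subgaussian with variance proxy at most $Ck/d$. Thus

$$E\|h\|_\infty\le C\sqrt{k\log(2k)/d}\to0.\qquad∎$$
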